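# The Smoothed Complexity of the Resilience Path in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient constrained reinforcement learning (RL) relaxes nominal constraints at a price set by the user. We ask how many structurally different resilient policies appear as this price runs from zero to infinity. In the worst case the number is exponential. We prove that its expectation is polynomial once the rewards and the nominal thresholds carry Laplace noise of scale $\sigma$. This holds for every convex relaxation cost, transition kernel, utility and initial distribution, and it needs no feasibility assumption. We also determine the exponent of the noise level: it is $\sigma^{-2}$ for general convex costs and $\sigma^{-1}$ for quadratic costs, with lower bounds that match up to logarithms. For quadratic costs, a pivoting method therefore computes the exact resilient equilibria at all prices in expected polynomial time.

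## 1 INTRODUCTION

A constrained Markov decision process (MDP) maximizes a reward while keeping several utilities above given thresholds (Altman, 1999). The thresholds are often guesses, and they may be jointly infeasible. Ding, Huan and Ribeiro (2024) address this by letting the agent relax them by a vector $\xi$ at a convex cost $h(\xi)$. They call the resulting trade-off a *resilient equilibrium* and give policy gradient methods that converge to it.

The user must still choose the scale of the cost. Figures 4, 7 and 10 of that paper explore this choice by solving the problem with cost $\alpha\|\xi\|^2$ for many prices $\alpha$. Along such a sweep, actions enter and leave the policy, and constraints are given up and restored. We call the family of equilibria for $\alpha\in(0,\infty)$ the *resilience path*.

This paper asks how complicated the resilience path is and whether it can be computed exactly. Since the premise of resilience is that the specification is uncertain, we perturb only the rewards and the thresholds. The dynamics, the utilities and the cost stay adversarial.

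**Contribution.** We obtain three results.

- For every convex cost, we bound the expected number of policy supports along the whole path by a polynomial. The bound does not involve a Slater margin, a distribution mismatch coefficient, the curvature of the cost, or the bit size of the model.
- For quadratic costs, we improve the dependence on the noise from $\sigma^{-2}$ to $\sigma^{-1}$, up to a logarithm. This yields an exact algorithm for the whole path.
- We show that both exponents are optimal. For general costs the bound is also tight in each of the two noise levels and in the length of the price range.

**Related Work.** Resilience was developed for control by Chamon et al. (2020), for supervised learning by Hounie et al. (2023), and for RL by Ding et al. (2024). Their guarantees concern one fixed cost. For multi-objective MDPs, Etessami et al. (2008) show that Pareto curves can have superpolynomially many vertices, and Li et al. (2024) compute exact Pareto fronts. Loff and Skomra (2026) give a smoothed analysis of policy and value iteration for deterministic games. We know of no earlier polynomial bound on the resilience path.

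Solution paths can be exponentially long for linear programs (Murty, 1980), support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Smoothed analysis (Spielman and Teng, 2004) gives polynomial bounds for the simplex method (Bach and Huiberts, 2025) and the Lasso (Li and Singer, 2018; Sharma, 2026). Those bounds perturb every matrix entry, which would not preserve a transition kernel.

Closest to our model are Kelner and Spielman (2006) and Bach et al. (2025). They keep the matrix fixed and add exponential-type noise to the right-hand side. They treat linear objectives with a random auxiliary direction, and their bounds depend on the roundness or the width of the polytope. Here the second objective is an arbitrary fixed convex function.

We borrow several ideas. Counting bases with large slacks and multipliers follows Bach and Huiberts (2025). Turning such margins into objective progress is in the spirit of Kitahara and Mizuno (2013). The principle that a path changes at only a few scales goes back to Tardos (1986) and Vavasis and Ye (1996). Our quadratic lower bound adapts the folded cubes of Klee and Minty (1972) and Murty (1980); Huiberts et al. (2023) used a related folding for smoothed lower bounds. The main new steps are a change of initial distribution that creates the margins (Lemma 1) and a rank argument for quadratic costs (Lemma 3).

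## 2 RESILIENT CONSTRAINED MDP

Consider an MDP with finite state and action spaces $S$ and $A$, kernel $P$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. Let $n=|S||A|$. The reward is $r\in\mathbb R^n$. The $m\ge1$ utilities are the rows of $U\in[0,1]^{m\times n}$, and the nominal thresholds are $b\in\mathbb R^m$. Put $N=n+m$. All values and thresholds are normalized by the factor $1-\gamma$.

We identify a policy with its occupancy measure in

$$\mathcal Q(\rho)=\{q\ge0: Fq=(1-\gamma)\rho\},\qquad (Fq)(s)=\sum_a q(s,a)-\gamma\sum_{s',a'}P(s\,|\,s',a')\,q(s',a').$$

This definition makes sense for any vector $\rho\ge0$, and then $\|q\|_1=\|\rho\|_1$. For a reward $c$, let $\Delta_c(s,a)=V_c^\star(s)-Q_c^\star(s,a)\ge0$ be the optimal action gap. Since $\Delta_c=F^\top V_c^\star-c$,

$$c^\top q=(1-\gamma)\rho^\top V_c^\star-\Delta_c^\top q\qquad\text{for all } q\in\mathcal Q(\rho).\tag{1}$$

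The gaps do not depend on $\rho$. Our analysis rests on this fact.

A *relaxation cost* is a convex function $h:\mathbb R^m\to\mathbb R$ that is coordinate-wise non-increasing on $\{\xi\le0\}$. It is *quadratic* if $h(\xi)=\frac12\xi^\top\Omega\xi$ for a positive diagonal matrix $\Omega$. The resilient problem at price $\alpha>0$ is

$$\underset{q\in\mathcal Q(\rho),\ \xi\le0}{\text{maximize}}\ \ r^\top q-\alpha h(\xi)\qquad\text{subject to}\quad Uq-b\ge\xi.\tag{2}$$

This is the regularized problem of Ding et al. (2024), with $\xi$ restricted to relaxations and with no box bound on it. For quadratic costs, tightening is never optimal anyway.

Define the relaxation $\xi(q)=\min(Uq-b,0)$, the surplus $w(q)=\max(Uq-b,0)$, and $x(q)=(q,w(q))\in\mathbb R^N_+$. We may take $\xi=\xi(q)$ in (2). By Lagrangian duality, $q$ is optimal if and only if some $\lambda\ge0$ satisfies

$$\Delta_{r+U^\top\lambda}^\top q=0,\qquad \lambda^\top w(q)=0,\qquad \xi(q)\in\arg\min_{\xi\le0}\ \{\alpha h(\xi)+\lambda^\top\xi\}.\tag{3}$$

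We call such a pair $(q,\lambda)$ a resilient equilibrium. For a quadratic cost, the last condition says $\lambda=-\alpha\Omega\xi(q)$.

### 2.1 Patterns along the Path

We index $\mathbb R^N$ by state-action pairs and constraints.

**Definition 1 (Pattern).** A *pattern* is a set $T$ of indices that contains at least one action at every state. It *occurs* at price $\alpha$ if some equilibrium $(q,\lambda)$ at that price satisfies:

1. $x_j(q)=0$ for all $j\notin T$;
2. every state-action pair in $T$ has zero gap for the reward $r+U^\top\lambda$;
3. every constraint $i\in T$ has $\lambda_i=\xi_i(q)=0$.

For an interval $J$ of prices, $\mathcal K(J)$ is the number of patterns that occur at some price in $J$.

A pattern records which actions are in use and which constraints hold at no cost. Every equilibrium has one: take the support of $x(q)$ and add a zero-gap action at each unvisited state. The policy that is uniform on this pattern has an occupancy measure with the same support as $q$. Hence $\mathcal K(J)$ is at least the number of distinct supports of resilient policies. Our upper bounds count patterns, and our lower bounds count supports.

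### 2.2 Uncertain Specifications

**Assumption 1 (Perturbed Specification).** We have $r=\bar r+\sigma_rZ$ and $b=\bar b+\sigma_bZ'$, where $\bar r\in[0,1]^n$, $\bar b\in[0,1]^m$ and $\sigma_r,\sigma_b\in(0,1]$. The entries of $Z$ and $Z'$ are independent with density $\frac12e^{-|z|}$. The data $P,\gamma,\rho,U,h,\bar r,\bar b$ are arbitrary and are fixed before the noise is drawn.

Our bounds use the quantity

$$\kappa=\frac{8m^2n^2(2+\ln n)}{(1-\gamma)\,\sigma_r\sigma_b}.$$

## 3 COMPLEXITY OF THE RESILIENCE PATH

Section 3.1 treats general costs, Section 3.2 treats quadratic costs, and Section 3.3 gives the lower bounds.

### 3.1 Convex Relaxation Costs

A pattern can be fragile. A state may have tiny visitation probability, or an unused action may be nearly optimal. We therefore compare (2) with an auxiliary problem in which every pattern has margins. Set

$$\nu=\frac{\sigma_b}{m},\qquad \delta_b=\frac{(1-\gamma)\sigma_b}{mn},\qquad \delta_r=\frac{\sigma_r}{2mn},\qquad \eta=\delta_b\delta_r.$$

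Let $\rho_u$ be the uniform distribution on $S$. The auxiliary problem has a little extra initial mass and a small fixed charge for relaxation:

$$\widehat{\mathcal Q}=\mathcal Q(\rho+\nu\rho_u),\qquad R(q)=r^\top q+\delta_r\mathbf 1^\top\xi(q).$$

**Definition 2 (Robust Pattern).** A pattern $T$ is *robust* at price $\alpha$ for the data $(r,b)$ if there are $q\in\widehat{\mathcal Q}$, $\lambda\ge0$ and $\zeta\in\mathbb R^N_+$ such that:

- **(R1)** $x_j(q)\ge\delta_b$ and $\zeta_j=0$ for $j\in T$, while $x_j(q)=0$ and $\zeta_j\ge\delta_r$ for $j\notin T$;
- **(R2)** $\xi(q)$ minimizes $\alpha h(\xi)+\lambda^\top\xi$ over $\xi\le0$;
- **(R3)** for every $q'\in\widehat{\mathcal Q}$,
$$R(q)-R(q')+\lambda^\top\big(\xi(q)-\xi(q')\big)=\zeta^\top x(q')+\delta_r\sum_{\text{constraints }i\in T}|\xi_i(q')|.$$

Lemma 1 says that a small translation of the data makes an occurring pattern robust; see Appendix A.1 for the proof.

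**Lemma 1 (Margins by Translation).** For every pattern $T$ there are vectors $r_T$ and $b_T$, independent of $(r,b,\alpha)$, with $\|r_T\|_1\le\sigma_r$ and $\|b_T\|_1\le\sigma_b$, such that the following holds. If $T$ occurs at price $\alpha$ for $(r,b)$, then $T$ is robust at price $\alpha$ for $(r+r_T,\,b+b_T)$.

Each pattern has its own translation, which is harmless by linearity of expectation. Robust patterns can then be counted deterministically, because each index that enters lowers $R$ by at least $\eta$; see Appendix A.2.

**Lemma 2 (Counting Robust Patterns).** Fix $(r,b)$. Put $B=2+2(\max_jr_j-\min_jr_j)$ and $\beta=B/\eta$. Let distinct patterns $T_1,\dots,T_K$ be robust at prices $\alpha_1\le\dots\le\alpha_K$, and let

$$L^\star=\sum_{k<K}\min\{1,\ \ln(\alpha_{k+1}/\alpha_k)\}.$$

Then $K\le1+3\sqrt{\beta\min\{\beta,L^\star\}}$.

The two lemmas give the first main result; see Appendix A.3.

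**Theorem 1 (Convex Costs).** Let Assumption 1 hold. For every relaxation cost and every price interval $J$, with $L=\ln(\sup J/\inf J)\in[0,\infty]$,

$$\mathbb E\,\mathcal K(J)\ \le\ e^2\left(1+3\sqrt{\kappa\,\min\{\kappa,L\}}\right).$$

In particular, the whole path has $O(\kappa)$ patterns in expectation.

Theorem 1 covers infeasible nominal problems, where the multipliers can grow without bound. It also covers nonsmooth costs and initial distributions concentrated on one state. When $\sigma_r=\sigma_b=\sigma$, the bound scales as $\sigma^{-1}$ on a fixed price range and as $\sigma^{-2}$ on the whole path.

### 3.2 Quadratic Relaxation Costs

The $\sigma^{-2}$ regime needs changes of pattern at very many orders of magnitude of the price. A quadratic cost cannot produce this, however ill-conditioned $P$, $U$ and $\Omega$ are; see Appendix A.4.

**Lemma 3 (Few Active Scales).** In Lemma 2, if $h$ is quadratic, then $L^\star=O\big(mN^2(N+\ln\beta)\big)$.

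**Theorem 2 (Quadratic Costs).** Let Assumption 1 hold. For every quadratic cost,

$$\mathbb E\,\mathcal K\big((0,\infty)\big)=O\left(N\sqrt{m\,\kappa\,(N+\ln\kappa)}\right).$$

The implied constants are absolute; see Appendix A.5. Up to a logarithm, the whole path now has the same dependence on the noise as a fixed price range. The weights $\Omega$ do not enter the bound, so nearly lexicographic priorities among the constraints are allowed.

### 3.3 Matching Lower Bounds

The instances below have size logarithmic in the inverse noise level. They use a uniform initial distribution and work for every $\gamma$. The proofs are in Appendices A.6 and A.7.

**Theorem 3 (Tightness for Convex Costs).** Let $\psi=1/(\sigma_r\sigma_b)$ and $k=\lceil\log_2\psi\rceil$. Suppose that $k$ exceeds an absolute constant and that $\sigma_r,\sigma_b\le k^{-2}$. For every $L\in[3,\infty]$ there is an instance with $k+1$ states, two actions, $k+1$ constraints and a smooth relaxation cost, together with a price interval of logarithmic length $L$, on which the expected number of supports of resilient policies is

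$$\Omega\left(k^{-3}\sqrt{\psi\,\min\{\psi,L\}}\right).$$

**Theorem 4 (Tightness for Quadratic Costs).** Let $\sigma_r=\sigma_b=\sigma$ be sufficiently small, and let $h(\xi)=\frac12\|\xi\|^2$. There is an instance with three actions and $O(\log(1/\sigma))$ states and constraints on which the expected number of supports of resilient policies is $\Omega\big(\sigma^{-1}/\log^3(1/\sigma)\big)$.

Thus, among bounds that are polynomial in the problem size, the best exponent of $1/\sigma$ is $2$ for convex costs and $1$ for quadratic costs.

Both proofs work for all noise vectors in a box around zero. This has two consequences. First, neither perturbation can be dropped from Theorem 1: with one noise level zero and the other $k^{-2}$, the first construction has $2^k/\mathrm{poly}(k)$ supports. Second, without noise, the quadratic path can relax exponentially many different sets of constraints. In particular, raising the price can increase the relaxation of an individual constraint.

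## 4 EXACT RESILIENT POLICY SEARCH

Let $h$ be quadratic, let $\rho(s)>0$ for all $s$, and put $t=1/\alpha$. Write $x=(q,w)$ and $\zeta=(a,y)$, where $y=t\lambda$ and $a=t\Delta_{r+U^\top\lambda}$. The equilibria correspond to the solutions of

$$Fq=(1-\gamma)\rho,\qquad Uq-w+\Omega^{-1}y=b,\qquad F^\top V-U^\top y-a=tr\tag{4}$$

with $x\ge0$, $\zeta\ge0$ and $x^\top\zeta=0$. Given a pattern $T$, setting $x_j=0$ off $T$ and $\zeta_j=0$ on $T$ makes (4) a square linear system. Its right-hand side is affine in $t$.

**Algorithm 1 (Resilient path following).**

1. Solve the unconstrained MDP by policy iteration. Let $T$ consist of the optimal actions and the constraints that the optimal policy satisfies.
2. Solve the system of $T$ as an affine function of $t$. Output the solution on the interval where $x,\zeta\ge0$, and let $t^\star\ge0$ be the lower end of that interval.
3. If $t^\star=0$, stop. Otherwise find the index $j$ with $x_j=\zeta_j=0$ at $t^\star$, replace $T$ by $T\triangle\{j\}$, and return to step 2.

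**Corollary 1 (Exact Equilibria at All Prices).** Let Assumption 1 hold, let $h$ be quadratic, and let $\rho$ be positive. Almost surely the equilibrium is unique at every price, $(q,\xi)$ is piecewise affine in $1/\alpha$, and Algorithm 1 outputs all the pieces. After step 1, the expected number of arithmetic operations is

$$O\left(N^4\sqrt{m\,\kappa\,(N+\ln\kappa)}\right).$$

The endpoint $t=0$ maximizes the reward among the policies of least relaxation cost.

See Appendix B for the proof. Step 1 takes $O\big(\frac{n|S|}{1-\gamma}\log\frac{2|S|}{1-\gamma}\big)$ iterations (Ye, 2011), so the total expected work is polynomial. Positivity of $\rho$ serves only to exclude ties, and its smallest entry does not affect the bound. If the nominal problem is feasible, the endpoint solves it exactly. The output also lets the user find every price at which the relaxations and the reward lie within prescribed limits.

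## 5 CONCLUDING REMARKS

A little uncertainty in the rewards and thresholds makes the resilience path polynomially long for every convex relaxation cost. The exponent of the noise level is $2$ in general and $1$ for quadratic costs, where the path can also be traced exactly.

Several questions remain. We have not shown that the factors in $m$, $n$ and $1/(1-\gamma)$ are optimal, and our quadratic lower bound uses equal noise levels. For non-quadratic costs we count distinct patterns, and a pattern may recur along the path. Algorithm 1 also needs a known model, so a sample-based version is open.

# Supplementary Materials

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Let $\chi\in\{0,1\}^n$ and $\iota\in\{0,1\}^m$ indicate the state-action pairs and the constraints that lie outside $T$. Let $\bar q\in\mathcal Q(\nu\rho_u)$ be the occupancy measure of the policy that is uniform on the actions in $T$. It has mass $\nu$ and vanishes off $T$. On $T$ it is at least $(1-\gamma)\nu/n=\delta_b$. Define

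$$r_T=-\delta_r(\chi+U^\top\iota),\qquad b_T=U\bar q-\delta_b(\mathbf 1-\iota).$$

Then $\|r_T\|_1\le\delta_rn(m+1)\le\sigma_r$. Each entry of $b_T$ lies in $[-\delta_b,\nu]$, so $\|b_T\|_1\le m\nu=\sigma_b$.

Let $(q,\lambda)$ witness that $T$ occurs for $(r,b)$, and write $\Delta=\Delta_{r+U^\top\lambda}$. Put $\hat r=r+r_T$, $\hat b=b+b_T$, and

$$\hat q=q+\bar q\in\widehat{\mathcal Q},\qquad \zeta=(\Delta+\delta_r\chi,\ \lambda+\delta_r\iota).$$

We check that $(\hat q,\lambda,\zeta)$ witnesses robustness for $(\hat r,\hat b)$.

We have $U\hat q-\hat b=Uq-b+\delta_b(\mathbf 1-\iota)$, and $(Uq-b)_i\ge0$ for $i\in T$. So the relaxation is unchanged, and the surplus grows by $\delta_b$ exactly on $T$. This gives (R1). Condition (R2) is inherited from (3).

Now take $q'\in\widehat{\mathcal Q}$, and compute $\xi$, $w$ and $R$ from the data $(\hat r,\hat b)$. Write

$$\hat r=(r+U^\top\lambda)-\delta_r\chi-U^\top(\lambda+\delta_r\iota).$$

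Apply (1) on $\widehat{\mathcal Q}$ to the first term, and use $Uq'=\hat b+w(q')+\xi(q')$ in the last. This gives

$$R(q')+\lambda^\top\xi(q')=C-\zeta^\top x(q')+\delta_r(\mathbf 1-\iota)^\top\xi(q'),$$

where $C$ does not depend on $q'$. The last two terms vanish at $q'=\hat q$. Subtracting gives (R3). ∎

### A.2 Proof of Lemma 2

All points of $\widehat{\mathcal Q}$ have mass $1+\nu\le2$. So each coordinate of $x(q)$ and $\xi(q)$ varies by at most $2$ on $\widehat{\mathcal Q}$, and $R$ varies by at most $B$. We also have $N\le\beta$ and $1/\delta_b\le\beta$.

Let $(q^k,\lambda^k,\zeta^k)$ witness $T_k$, and write $x^k=x(q^k)$, $\xi^k=\xi(q^k)$ and $R_k=R(q^k)$. By (R2), $(\lambda^k)^\top(\xi^k-\xi(q))\le\alpha_k\big(h(\xi(q))-h(\xi^k)\big)$. Together with (R3), this gives

$$(\zeta^k)^\top x(q)\le R_k-R(q)+\alpha_k\big(h(\xi(q))-h(\xi^k)\big)\qquad\text{for all }q\in\widehat{\mathcal Q}.\tag{5}$$

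By (R1), $(\zeta^k)^\top x^l\ge\eta\,|T_l\setminus T_k|$. Put $\theta_k=\alpha_k/\alpha_{k+1}$. Add (5) for $(k,q^{k+1})$ to $\theta_k$ times (5) for $(k+1,q^k)$. The costs cancel, and

$$\eta\big(|T_{k+1}\setminus T_k|+\theta_k|T_k\setminus T_{k+1}|\big)\le(1-\theta_k)(R_k-R_{k+1}).\tag{6}$$

The left side is positive, so $R_k$ is strictly decreasing.

Summing (6) shows that indices enter the pattern at most $\beta$ times in total. They therefore leave at most $\beta+N$ times. Every step has an entry or an exit, so $K-1\le3\beta$.

Now suppose $L^\star\le\beta$. At most $L^\star$ steps have $\theta_k\le1/e$. For every other step, (6) gives

$$\eta/e\le\ln(1/\theta_k)\,(R_k-R_{k+1}).$$

Take square roots, sum, and apply Cauchy–Schwarz. There are at most $\sqrt{e\beta L^\star}$ such steps. Hence $K-1\le L^\star+\sqrt{e\beta L^\star}\le3\sqrt{\beta L^\star}$. ∎

### A.3 Proof of Theorem 1

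Let $E_T$ be the set of data $(r,b)$ for which $T$ occurs at a price in $J$. It is the projection of a countable union of compact sets, so it is measurable. Let $E_T'=E_T+(r_T,b_T)$. The translation changes the Laplace density by a factor of at most $e^2$. Therefore

$$\mathbb E\,\mathcal K(J)=\sum_T\Pr(E_T)\le e^2\sum_T\Pr(E'_T)=e^2\,\mathbb E\,\big|\{T:(r,b)\in E_T'\}\big|.\tag{7}$$

By Lemma 1, every pattern counted on the right is robust for $(r,b)$ at a price in $J$. Since $L^\star\le L$, Lemma 2 bounds their number by $1+3\min\{\beta,\sqrt{\beta L}\}$. This function of $\beta$ is concave and nondecreasing.

Finally, $\mathbb E\max_j|Z_j|\le1+\ln n$. So $\mathbb EB\le4(2+\ln n)$ and $\mathbb E\beta\le\kappa$. Jensen's inequality completes the proof. ∎

### A.4 Proof of Lemma 3

We keep the notation of Appendix A.2 and use the inner product $\langle\xi,\xi'\rangle=\xi^\top\Omega\xi'$ with its norm. Let $q^\infty$ minimize $h(\xi(q))$ over $\widehat{\mathcal Q}$, and put $\xi^\infty=\xi(q^\infty)$. The *excess cost* of $q$ is $h(\xi(q))-h(\xi^\infty)$. Set

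$$\Lambda=20N^2\beta,\qquad W=N+1+\ln(2\beta\Lambda^2).$$

**Step 1: a well-separated subsequence.** Cut the steps greedily into consecutive blocks, each contributing between $W$ and $W+1$ to $L^\star$, with a remainder contributing less than $W$. Across a block, the price grows by a factor of at least $2\beta\Lambda^2$. A block has at least $N+1$ steps, so some index enters during it. By (6), $R$ falls by at least $\eta$ across it.

Take three consecutive block endpoints, with prices $\alpha<\alpha'<\alpha''$ and excess costs $\varepsilon,\varepsilon',\varepsilon''$. Apply (5) at the second point, with $q$ the first point. This gives $\varepsilon\ge\varepsilon-\varepsilon'\ge\eta/\alpha'$. Apply (5) at the third point, with $q=q^\infty$. This gives $\varepsilon''\le B/\alpha''$. Hence $\varepsilon''\le\varepsilon/(2\Lambda^2)$.

Keep every second block endpoint and renumber. We obtain $K'$ points with

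$$L^\star\le2K'(W+1),\qquad R_l-R_{l+1}\ge\eta,\qquad \varepsilon_{l+1}\le\frac{\varepsilon_l}{2\Lambda^2}.$$

All the $\varepsilon_l$ are positive, except possibly the last. It remains to show that $K'=O(mN^2)$.

**Step 2: removing the linear part of the excess cost.** Let $y=-\Omega\xi^\infty\ge0$ and $z=(\Delta_{U^\top y},\,y)\ge0$. First-order optimality says that $q^\infty$ maximizes $(U^\top y)^\top q$ on $\widehat{\mathcal Q}$. So $z^\top x(q^\infty)=0$. Using (1) and $\xi(q)=Uq-b-w(q)$, we get

$$\langle\xi^\infty,\xi(q)-\xi^\infty\rangle=z^\top x(q).\tag{8}$$

Put $\phi_l=\xi^l-\xi^\infty$ and $d_l=\|\phi_l\|$. Then $\varepsilon_l=z^\top x^l+\frac12d_l^2$.

Let $\mu$ be $z$ or one of the $\zeta^k$. If $\mu_j>0$, then $x_j$ vanishes at some point of $\widehat{\mathcal Q}$, so $x_j\le2$ throughout $\widehat{\mathcal Q}$. With (R1), this gives

$$\delta_b\max_{j\in T_l}\mu_j\ \le\ \mu^\top x^l\ \le\ 2N\max_{j\in T_l}\mu_j.\tag{9}$$

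At most $N$ of the disjoint intervals $(\varepsilon_{l+1},\varepsilon_l]$ contain a coordinate of $z$. The others form at most $N+1$ runs of consecutive intervals. Take one run and label its points $0,1,\dots,p+1$, so that no $z_j$ lies in $(\varepsilon_{p+1},\varepsilon_0]$. It suffices to prove $p=O(mN)$.

For $1\le l\le p$ and $j\in T_l$, (9) gives $z_j\le\varepsilon_l/\delta_b\le\varepsilon_0$. Hence $z_j\le\varepsilon_{p+1}$, and $z^\top x^l\le2N\varepsilon_{p+1}\le\varepsilon_p/2$. It follows that $\varepsilon_l\le d_l^2\le2\varepsilon_l$. So, for indices in $\{1,\dots,p\}$,

$$d_l>0,\qquad d_{l+1}\le d_l/\Lambda,\qquad 0\le z^\top x^l\le d_p^2.\tag{10}$$

**Step 3: most of the vectors $\phi_l$ are nearly orthogonal.** Let $1\le l<k\le p$. By (8) and (10),

$$\langle\xi^k,\xi^l-\xi^k\rangle-\langle\phi_k,\phi_l\rangle=z^\top x^l-z^\top x^k-d_k^2\in[-2d_k^2,\,0].\tag{11}$$

Since $\lambda^k=-\alpha_k\Omega\xi^k$, condition (R3) reads

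$$R_k-R_l+\alpha_k\langle\xi^k,\xi^l-\xi^k\rangle=(\zeta^k)^\top x^l+\delta_r\sum_{i\in T_k}|\xi_i^l|.\tag{12}$$

The right side is nonnegative. Taking $l=k-1$ and using (11) gives

$$\alpha_kd_kd_{k-1}\ge\eta.\tag{13}$$

For a constraint $i\in T_k$ we have $\xi_i^k=0$, so $|\xi_i^l|\le2$. The last term of (12) is therefore at most $2m\delta_r\le B$. Let $G_{kl}=\langle\phi_k,\phi_l\rangle/(d_kd_l)$. For $l\le k-2$, (10)–(13) give

$$\left|\frac{(\zeta^k)^\top x^l}{\alpha_kd_kd_l}-G_{kl}\right|\le\frac{2B+2\alpha_kd_k^2}{\alpha_kd_kd_l}\le\frac{2\beta d_{k-1}+2d_k}{d_l}\le\frac{4\beta}{\Lambda}\le\frac1{4\sqrt m}.$$

Suppose $|G_{kl}|\ge1/(2\sqrt m)$. Then the nonnegative ratio on the left lies in $[1/(4\sqrt m),\,2]$. By (9), some coordinate of $\zeta^k/(\alpha_kd_k)$ lies in

$$\left[\frac{d_l}{8N\sqrt m},\ \frac{2d_l}{\delta_b}\right].$$

The ratio of the endpoints is $16N\sqrt m/\delta_b<\Lambda$, so these intervals are disjoint for different $l$. The vector $\zeta^k$ has only $N$ coordinates. Counting $l=k-1$ as well, each $k$ has at most $N+1$ indices $l<k$ with $|G_{kl}|\ge1/(2\sqrt m)$.

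**Step 4: rank.** The Gram matrix $G$ of the unit vectors $\phi_l/d_l$ has trace $p$ and rank at most $m$. Therefore

$$\frac{p^2}{m}\le\sum_{k,l}G_{kl}^2\le p+2p(N+1)+\frac{p^2}{4m}.$$

This gives $p\le\frac43m(2N+3)$, as required. ∎

### A.5 Proof of Theorem 2

Apply (7) with $J=(0,\infty)$. By Lemmas 1–3, the count on its right side is $O\big(N\sqrt{m\beta(N+\ln\beta)}\big)$. The function $\sqrt{\beta(N+\ln\beta)}$ is increasing for $\beta\ge1$. It is also concave, as the geometric mean of two positive concave functions. Jensen's inequality and $\mathbb E\beta\le\kappa$ finish the proof. ∎

### A.6 Proof of Theorem 3

**The MDP.** The states $0,\dots,k$ are absorbing, and each has initial probability $\varrho=1/(k+1)$. The actions are $0$ and $1$. Write $p_i=q(i,1)\in[0,\varrho]$. Here $N=3(k+1)$.

Put $D_r=\sigma_r\ln(2N)$ and $D_b=\sigma_b\ln(2N)$. For large $k$ we have $D_r\le1/4$ and $D_b\le\varrho/4$. With probability at least $1/2$, all reward noises are at most $D_r$ and all threshold noises are at most $D_b$ in absolute value. We work on this event.

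Set $\bar r(0,1)=1$ and $\bar r(i,0)=3D_r$ for $i\ge1$. All other base rewards are zero. Up to a constant, the reward is

$$g_0p_0-\sum_{i\ge1}g_ip_i,\qquad g_0\in[\tfrac12,\tfrac32],\quad g_i\in[D_r,5D_r].$$

Constraint $0$ has utility $\mathbf 1_{(0,0)}$ and base threshold $\varrho$. Constraint $i\ge1$ has utility $\mathbf 1_{(i,1)}$ and base threshold $2D_b$. The shortfalls $v=-\xi(q)$ are

$$v_0=[p_0+b_0-\varrho]_+,\qquad v_i=[b_i-p_i]_+,\qquad\text{where } b_i\in[D_b,3D_b]\text{ for }i\ge1.$$

**The cost.** Put $\tau=300kD_rD_b$ and $M=\min\{L,1/\tau\}$. Let

$$\theta_l=\frac\varrho4+l\sqrt{\tau/M}\qquad\text{for }0\le l\le K:=\left\lfloor\frac\varrho2\sqrt{M/\tau}\right\rfloor.$$

Since $K+1\le2^k$, we can choose distinct sets $S_0,\dots,S_K\subseteq\{1,\dots,k\}$. Define

$$h_l=e^{M\theta_l}\left(\frac1M+v_0-\theta_l+\frac{10D_r}{D_b}\sum_{i\in S_l}v_i^2\right),\qquad h=\mathbb E_\chi\max_l\,(h_l+\chi_l).$$

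Here the $\chi_l$ are independent and centered, with a smooth density supported in $[-\tau/60,\tau/60]$. The function $h$ is smooth, convex, and nondecreasing in $v\ge0$. We have $h\ge h_l$ everywhere. Equality holds wherever $h_l$ exceeds all the other pieces by at least $\tau/30$.

**The equilibria.** At the price $\alpha_l=g_0e^{-M\theta_l}$, maximizing the reward minus $\alpha_lh_l$ separates across states. One maximizer is given by:

- $v_0=\theta_l$, which is attainable since $\theta_l\in[\varrho/4,3\varrho/4]$;
- $p_i=0$ for $i\ge1$ outside $S_l$;
- $v_i=g_iD_b/(20g_0D_r)\le D_b/2$ for $i\in S_l$, so that $p_i=b_i-v_i>0$.

At this point $v_i\le3D_b$ for all $i\ge1$. The quadratic term inside the bracket of any piece is therefore at most $90kD_rD_b=0.3\tau$.

For $l'\ne l$, put $y=M(\theta_l-\theta_{l'})$. Then $y^2\ge M\tau$ and $M\tau\le1$. Using $e^y-1-y\ge\min\{y^2,1\}/3$, we obtain

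$$h_l-h_{l'}\ge e^{M\theta_{l'}}\left(\frac{e^y-1-y}{M}-0.3\tau\right)\ge\frac\tau{30}.$$

Thus $h=h_l$ at this point. Since $h\ge h_l$ everywhere, the point is optimal for (2) at price $\alpha_l$. Its support determines $S_l$.

All the prices $\alpha_l$ lie in $[\frac12e^{-L/2},\frac32]$, which is contained in $[2e^{-L},2]$ because $L\ge3$. On this interval, the expected number of supports is at least

$$\frac{K+1}{2}\ge\frac\varrho4\sqrt{M/\tau}\ge\frac{\sqrt{\psi\min\{\psi,L\}}}{1200\,k(k+1)\ln^2(2N)}.\qquad∎$$

### A.7 Proof of Theorem 4

**The MDP.** The states $0,\dots,k$ are absorbing, and each has initial probability $\varrho=1/(k+1)$. The actions are $+1$, $-1$ and $\circ$. Put

$$p_i=q(i,+1)+q(i,-1),\qquad c_i=\varrho2^{-i},\qquad D=\frac{\varrho^22^{-k}}{16},\qquad \epsilon=2^{-k-5}D.$$

Set $\bar r(0,+1)=1$ and $\bar r(i,\circ)=2^{-i}$ for $i\ge1$. All other base rewards are zero. Constraint $0$ has utility $\epsilon\mathbf 1_{(0,\circ)}$ and base threshold $1$. For $1\le i\le k$ and $a=\pm1$, constraint $(i,a)$ has utility and base threshold

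$$u_{i,a}=\tfrac12\big(\mathbf 1+\mathbf 1_{(i,a)}-a\mathbf 1_{(i-1,+1)}-a\mathbf 1_{(i-1,-1)}\big),\qquad \bar b_{i,a}=\tfrac12(1-ac_i).$$

These take values in $[0,1]$, and

$$(Uq-\bar b)_{i,a}=\tfrac12\big(q(i,a)-a(p_{i-1}-c_i)\big).\tag{14}$$

Here $N=5k+4$. Choose the largest $k$ with $\sigma\ln(2N)\le D$. Then $2^k=\Omega(\sigma^{-1}/\log^3(1/\sigma))$. With probability at least $1/2$, all noises are at most $D$ in absolute value. On this event we construct an equilibrium for every sign vector $s\in\{\pm1\}^k$.

**The multipliers.** Working backwards, define

$$\mu_i=r(i,\circ)-r(i,s_i)+s_{i+1}\mu_{i+1}\quad(1\le i\le k),\qquad \mu_0=r(0,+1)-r(0,\circ)-s_1\mu_1,$$

where the term $s_{k+1}\mu_{k+1}$ is zero. Without noise, induction gives $\mu_i\in[2^{-k},\,2^{1-i}-2^{-k}]$. The noise changes $\mu_i$ by at most $2(k+1)D$. Hence $\mu_i\in[2^{-k-1},2]$.

Set $\lambda_0=\mu_0/\epsilon$, $\lambda_{i,s_i}=2\mu_i$ and $\lambda_{i,-s_i}=0$. Under the reward $r+U^\top\lambda$, the actions $s_i$ and $\circ$ tie at each state $i\ge1$, and $-s_i$ is worse by at least $\mu_i-2D>0$. At state $0$, the actions $+1$ and $\circ$ tie, and $-1$ is worse.

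**The policy and the price.** Define $\bar p_k=c_k/2$ and $\bar p_{i-1}=c_i+s_i\bar p_i$. Induction gives $\bar p_i\in[c_k/2,\ c_i-c_k/2]$. Put

$$p_0=\bar p_0,\qquad v_0=b_0-\epsilon(\varrho-p_0)\in(0,2],\qquad \alpha=\lambda_0/v_0.$$

Then $\alpha\ge2^{-k-2}/\epsilon$, so $4\mu_i/\alpha\le D$. For $i=1,\dots,k$, define

$$p_i=s_i(p_{i-1}-c_i)+2(b-\bar b)_{i,s_i}-4\mu_i/\alpha.$$

We get $|p_i-\bar p_i|\le3iD<c_k/2$, so $0<p_i<\varrho$. Let $q(0,+1)=p_0$, let $q(i,s_i)=p_i$ for $i\ge1$, and put the remaining mass of each state on $\circ$.

**Verification.** This policy uses only zero-gap actions. By construction and (14), constraints $0$ and $(i,s_i)$ have relaxations $-\lambda_0/\alpha$ and $-\lambda_{i,s_i}/\alpha$. Each remaining constraint satisfies

$$(Uq-b)_{i,-s_i}\ge\tfrac12s_i(p_{i-1}-c_i)-D\ge\tfrac12\big(c_k/2-3kD\big)>0.$$

So (3) holds at price $\alpha$. The support of $q$ determines $s$, and so does the set of relaxed constraints. The expected number of supports is thus at least $2^{k-1}$. ∎

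## B Proofs in Section 4

### B.1 Proof of Corollary 1

**Every occurring pattern has a nonsingular system.** Suppose the homogeneous system of $T$ has a nonzero solution $(q',w',a',y',V')$. Multiply its third equation by $q'$. Using the first two equations and the support conditions, we get $y'^\top\Omega^{-1}y'=0$, so $y'=0$.

Then $F^\top V'=a'$ vanishes on $T$. The columns of $F$ in $T$ have rank $|S|$, because $T$ contains a deterministic policy. Hence $V'=0$ and $a'=0$. It follows that $q'\ne0$ and $Uq'=w'$.

Fix one such $q'$ for each singular pattern; it does not depend on $(r,b)$. If $T$ occurs, multiplying the third equation of (4) by $q'$ gives $t\,r^\top q'=-y^\top w'=0$. This event has probability zero.

**Uniqueness.** Strict convexity of $h$ makes $\xi$ unique at each price, and hence $\zeta$ is unique. The pattern $\{j:\zeta_j=0\}$ occurs, and every equilibrium solves its nonsingular system.

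**At most one tie.** Suppose that at some $t>0$ two indices have $x_j=\zeta_j=0$. The supports of $x$ and $\zeta$ then have total size at most $N-2$. Since $\rho>0$, the support of $x$ is a pattern. For fixed supports, the triples $(x,\zeta,V)$ that satisfy the first equation of (4) thus lie in an affine space of dimension at most $N-2$. The other two equations express $(r,b)\in\mathbb R^N$ as a smooth function of this triple and $t$. Such data form a null set.

**Correctness.** Almost surely the unconstrained optimal action is unique at each state, and the optimal policy meets no threshold with equality. So the initial pattern occurs for all large $t$.

Each occurring pattern occupies an interval of $t$ that is closed in $(0,\infty)$, and the solution is affine there. At a positive lower endpoint $t^\star$, some index $j$ has $x_j=\zeta_j=0$, and this index is unique. Exactly two patterns then occur at $t^\star$, namely $T$ and $T\triangle\{j\}$.

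There are finitely many patterns, so one of them occurs on an interval immediately below $t^\star$. By closedness it also occurs at $t^\star$, so it is $T\triangle\{j\}$. The algorithm therefore traces the whole path and never repeats a pattern. Each step costs $O(N^3)$ operations, and Theorem 2 gives the running time.

**The endpoint.** Let $q'$ be any policy with the least cost $h_{\min}$. Optimality at $t$ gives

$$t\,r^\top\big(q(t)-q'\big)\ge h\big(\xi(q(t))\big)-h_{\min}\ge0.$$

As $t\downarrow0$, the last affine piece therefore converges to a policy with cost $h_{\min}$ and reward at least $r^\top q'$. ∎
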